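# CRITICAL CONVEXITY, LINEAR PERTURBATIONS AND QUADRATIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Convex functions and quadratic functions obey the same bound $\chi_f(r)\le r$ on Penot's measure of critical convexity. We ask which functions keep this bound under every continuous linear perturbation. On a reflexive Banach space with a strictly convex norm, a proper lower semicontinuous function with convex domain does so if and only if it is convex, or its domain is an affine subspace on which it is concave or quadratic. This holds for the Fréchet, limiting and Clarke subdifferentials, and fails for every norm which is not strictly convex. We also estimate the best constant $\kappa$ in the perturbed bounds $\chi(r)\le\kappa r$. For a function on a Hilbert space which has a bi-Lipschitz gradient and is neither convex nor concave, $\sqrt{\kappa^2-1}$ is comparable to the Zygmund seminorm of the gradient, with constants depending only on the bi-Lipschitz constant.

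**Keywords:** C-convexity, convexity criterion, critical sequence, quadratic function, strictly convex norm, subdifferential, Zygmund class.

**AMS subject classification:** 49J52, 26B25, 46B20

## 1 Introduction

Suppose an algorithm produces two points $x,y$ at which a function $f$ has subgradients of norm at most $r$. How different can $f(x)$ and $f(y)$ be? Huang, Ng and Penot [9] call $f$ critically convex, or C-convex, when the quotient $|f(x)-f(y)|/\|x-y\|$ is uniformly small for small $r$. They use this notion to compare critical and minimizing sequences. In [14, Section 7], Penot introduces the least upper bound $\chi_f(r)$ of the quotient. By two unrelated computations he obtains the same estimate

$$\chi_f(r)\le r \tag{1}$$

for convex functions and for quadratic functions, definite or not.

Many other functions satisfy (1), for instance $t\mapsto t^3$. However, $t^3-t$ has two critical values, whereas convex, concave and quadratic functions still satisfy (1) after a linear form is subtracted. Are there other functions with this property?

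We show that there are none among the lower semicontinuous (l.s.c.) functions with convex domain, provided the norm is weakly midpoint locally uniformly rotund (Theorem 5.1). In a reflexive space this condition reduces to strict convexity, and it is then necessary.

The proof rests on a statement which does not involve the geometry of the norm. For $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$, consider the two Bregman gaps

$$D:=f(y)-f(x)-\langle x^*,y-x\rangle,\qquad D':=f(x)-f(y)-\langle y^*,x-y\rangle .$$

By theorems of Poliquin [15] and of Correa, Jofré and Thibault [5], a proper l.s.c. function is convex if and only if the *sum* $D+D'$ is always nonnegative. We prove that, when the domain is convex, the *product* $DD'$ is always nonnegative exactly for the three classes above (Theorem 4.3).

Two other lines of work are close to ours. Boulmezaoud, Cieutat and Daniilidis [2] and Boulmezaoud, Daniilidis and Lê [3] deduce the convexity of a continuous function bounded below from the convexity of a power of its slope. Their condition is sufficient but not necessary. Corollary 5.2 also measures subgradients only through their norms; it uses all linear perturbations, and is necessary and sufficient. Secondly, the alternative "convex or quadric" is classical in finite dimensional projective geometry: see Kneser [10], Marchaud [12] and Bisztriczky [1]. Section 3 contains an affine version of it. We claim no priority for that phenomenon, but give a direct proof covering infinite dimensions and infinite values.

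Section 2 expresses the problem in terms of tangent hyperplanes. Sections 3 and 4 establish the characterization by $DD'\ge0$, and section 5 answers the question. Section 6 gives a two-sided, dimension-free quantitative form of the answer for functions with bi-Lipschitz gradient on a Hilbert space.

## 2 Subdifferentials and the measure of C-convexity

Throughout, $X$ is a real Banach space and $f:X\to\mathbb R\cup\{\infty\}$ is proper and l.s.c. The subdifferential $\partial$ is subject to three conditions.

**(A1)** $\partial(f-\ell)(x)=\partial f(x)-\ell$ for $\ell\in X^*$.

**(A2)** $\partial f$ is contained in the Clarke–Rockafellar subdifferential.

**(A3)** If $g$ is convex and Lipschitzian, $f+g$ has a finite local minimum at $x$, and $\varepsilon>0$, then there are $u,v\in B(x,\varepsilon)$, $u^*\in\partial f(u)$ and a Fenchel subgradient $v^*$ of $g$ at $v$ with $|f(u)-f(x)|\le\varepsilon$ and $\|u^*+v^*\|\le\varepsilon$.

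Condition (A3) is the local form of reliability [14, Definition 3.2]. The three conditions hold for the Clarke–Rockafellar subdifferential in any Banach space [4]. They hold for the Fréchet and limiting subdifferentials in Asplund spaces, in particular in reflexive spaces [7], [13]. From (A2) we use only that subgradients of convex functions are Fenchel subgradients, and that

$$\langle x^*,v\rangle\le\limsup_{u\to x,\ f(u)\to f(x),\ t\searrow0}\frac{f(u+tv)-f(u)}{t}\qquad(x^*\in\partial f(x),\ v\in X). \tag{2}$$

**Definition 2.1** *The measure of C-convexity of $f$ [14, Definition 7.1] is*

$$\chi_f(r):=\sup\left\{\frac{|f(x)-f(y)|}{\|x-y\|}:\ x\ne y,\ d(0,\partial f(x))\le r,\ d(0,\partial f(y))\le r\right\},$$

*with $\sup\emptyset=0$. We denote by $\kappa(f)$ the least $K\in[1,\infty]$ such that $\chi_{f-\ell}(r)\le Kr$ for all $\ell\in X^*$ and $r>0$.*

By a *pair* we mean two elements $(x,x^*)$, $(y,y^*)$ of the graph of $\partial f$ with $x\ne y$. In view of (A1), for finite $K\ge1$ the relation $\kappa(f)\le K$ means that

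$$|f(y)-f(x)-\langle\ell,y-x\rangle|\le K\max(\|x^*-\ell\|,\|y^*-\ell\|)\,\|x-y\| \tag{3}$$

for every pair and every $\ell\in X^*$. A pair determines the affine functions $T_x:=f(x)+\langle x^*,\cdot-x\rangle$ and $T_y:=f(y)+\langle y^*,\cdot-y\rangle$. Their difference $T_x-T_y$ equals $D'$ at $x$ and $-D$ at $y$. Hence

$$DD'\ge0\iff T_x=T_y\ \text{ at some point of }[x,y]. \tag{4}$$

**Proposition 2.2** *For $1\le K<\infty$, one has $\kappa(f)\le K$ if and only if every pair satisfies*

$$\inf\{\|x-z\|+\|z-y\|:\ T_x(z)=T_y(z)\}\le K\|x-y\|. \tag{5}$$

Proof. If $T_x(z)=T_y(z)$, then

$$f(y)-f(x)-\langle\ell,y-x\rangle=\langle x^*-\ell,z-x\rangle+\langle y^*-\ell,y-z\rangle ,$$

so (5) implies (3). Conversely, assume (3). If $x^*=y^*$, the choice $\ell=x^*$ gives $T_x=T_y$, and we take $z=x$.

If $x^*\ne y^*$, the map $(u,w)\mapsto(u+w,\langle x^*,u\rangle+\langle y^*,w\rangle)$ from $X^2$ to $X\times\mathbb R$ is onto. Given $R>K\|x-y\|$, the image $G$ of $\{\|u\|+\|w\|<R\}$ is therefore open and convex. Suppose $(y-x,f(y)-f(x))\notin G$. Separation provides $(\ell,\tau)\ne0$ with

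$$\tau(f(y)-f(x))-\langle\ell,y-x\rangle\ge RM,\qquad M:=\max(\|\tau x^*-\ell\|,\|\tau y^*-\ell\|)>0 .$$

The left side is at most $KM\|x-y\|$: apply (3) to $\ell/\tau$ if $\tau\neq0$, and use $K\ge1$ if $\tau=0$. This is a contradiction. So the point is the image of some $(u,w)$ with $\|u\|+\|w\|<R$, and $z:=x+u=y-w$ satisfies $T_x(z)=T_y(z)$. $\square$

**Corollary 2.3** *In a Hilbert space,*

$$\kappa(f)^2=1+\sup\frac{-4DD'}{\|x-y\|^2\|x^*-y^*\|^2}, \tag{6}$$

*the supremum being taken over the pairs with $DD'<0$, and a quotient with zero denominator being $\infty$.*

Proof. If $DD'\ge0$, the infimum in (5) is $\|x-y\|$ by (4). If $DD'<0$ and $x^*=y^*$, it is $\infty$. Otherwise $x$ and $y$ lie on the same side of the hyperplane $\{T_x=T_y\}$, at distances $d_1=|D'|/\|x^*-y^*\|$ and $d_2=|D|/\|x^*-y^*\|$. Reflecting $y$ in this hyperplane shows that the square of the infimum is $\|x-y\|^2+4d_1d_2$. $\square$

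## 3 Functions which are convex or concave on each line

A real function on an affine space is called *quadratic* if it is a polynomial of degree at most two on each finite dimensional affine subspace. It suffices to check this on lines. Indeed, a function of finitely many variables which has degree at most two in each of them is a polynomial, by Lagrange interpolation, and its total degree is attained on some line.

**Definition 3.1** *We write $f\in\mathcal Q(X)$ if $f$ is proper and l.s.c., and either $f$ is convex, or $\operatorname{dom}f$ is an affine subspace on which $f$ is concave or quadratic.*

The subspace need not be closed, so that closed semibounded quadratic forms are included.

**Lemma 3.2** *A real function $g$ on an open convex subset of $\mathbb R^2$ which is convex or concave on each segment is continuous.*

Proof. Suppose the set contains $[-2\rho,2\rho]^2$. The slopes of $g(a,\cdot)$ on $[-\rho,\rho]$ lie between the slopes of its chords over $[-2\rho,-\rho]$ and $[\rho,2\rho]$. These are bounded for $|a|\le\rho$, because $g$ is continuous along horizontal lines. Exchanging the variables, we see that $g$ is Lipschitzian on $[-\rho,\rho]^2$. $\square$

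**Lemma 3.3** *If $g:\mathbb R^2\to\mathbb R$ is convex or concave on each line, then $g$ is convex, concave or quadratic.*

Proof. Call a line *positive* if $g$ is not concave on it, *negative* if $g$ is not convex on it, and *flat* if $g$ is affine on it. By Lemma 3.2, the positive lines and the negative lines form disjoint open subsets of the space of lines. We may assume both are nonempty.

No three flat lines form a triangle. Otherwise, after subtracting an affine function, $g$ vanishes on these three lines. Let $x$ lie on none of them. The directions $v$ for which $t\mapsto x+tv$ meets the first line at some $t<0$ and the second at some $t>0$ form a nonempty open set. Discarding finitely many directions, we get a line through $x$ carrying three distinct zeros of $g$, not all on the same side of $x$. A convex or concave function with three zeros vanishes between the extreme ones. Thus $g(x)=0$, so $g=0$, a contradiction.

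It follows that either all flat lines pass through one point $c$, or they have at most two directions. Indeed, three flat lines with distinct directions are concurrent, and any further flat line crosses at least two of them, hence passes through their common point.

The first case is impossible. The lines missing $c$ form a dense set, which is connected since it is parametrized by the foot of the perpendicular from $c$. It would be split into two nonempty open subsets.

In the second case, choose axes such that no oblique line is flat. The oblique lines are dense and form two connected families, according to the sign of the slope. So one family consists of positive lines and the other of negative lines. A horizontal or vertical line is a limit of lines of either family, and is therefore flat. Hence $g$ is affine in each variable, and so it is quadratic. $\square$

**Proposition 3.4** *Suppose that on each line of $X$ the proper l.s.c. function $f$ is either convex, or real-valued and concave. Then $f\in\mathcal Q(X)$.*

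Proof. The domain of $f$ is convex. Suppose $f$ is not convex, and let $L_0$ be a line on which it is real-valued, concave and not affine.

*The domain is affine.* Let $z\in\operatorname{dom}f\setminus L_0$ and let $P$ be the plane through $L_0$ and $z$. Suppose $P\not\subset\operatorname{dom}f$. Then $P\cap\operatorname{dom}f$ lies in a half-plane bounded by a parallel to $L_0$, so $f$ is convex on every line of $P$ transversal to $L_0$. On the open strip between $L_0$ and $z$, the function $f$ is finite, hence continuous by Lemma 3.2, hence convex. Being convex and l.s.c. on transversal lines, it is continuous along them up to $L_0$. Thus $f$ is convex on $L_0$, a contradiction. Consequently the convex set $\operatorname{dom}f$ contains the whole line joining any of its points to a fixed point of $L_0$, and it is an affine subspace.

We now work in this subspace, with the terminology of Lemma 3.3. Suppose $f$ is not concave on it.

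*If $L$ is not flat and $z\notin L$, some line joining $z$ to $L$ is not flat.* Assume the contrary, and apply Lemma 3.3 to the plane through $z$ and $L$. If $f$ is convex or concave there, its difference with a supporting affine function at $z$ has constant sign, vanishes at $z$, and is affine on the joining lines. It therefore vanishes on them, hence on $L$. If $f$ is quadratic there, its quadratic part vanishes in all directions but one, hence identically. In both cases $L$ is flat, a contradiction.

Call a point *mixed* if it lies on a positive line and on a negative line. Mixed points exist. Indeed, take a positive line $L$ and a point $z$ of a negative line. If $z\notin L$, join $z$ to some $a\in L$ by a line which is not flat. Then $z$ or $a$ is mixed.

Let $L$ be a nonflat line through a mixed point. It spans a plane with a line of the opposite sign through that point. By Lemma 3.3, $f$ is an indefinite quadratic function on this plane. So $f$ is quadratic on $L$, and all points of $L$ are mixed. Every point outside $L$ is joined to $L$ by a nonflat line, to which the same argument applies. Thus every point is mixed, and $f$ is quadratic on every line. $\square$

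## 4 A subdifferential characterization

The inequality $DD'\ge0$ says that $f(y)-f(x)$ lies between $\langle x^*,y-x\rangle$ and $\langle y^*,y-x\rangle$. For a function $\varphi$ of one variable, with Fréchet subdifferential $\partial^-\varphi$, it reads

$$\min(a,b)\le\frac{\varphi(t)-\varphi(s)}{t-s}\le\max(a,b)\qquad(s<t,\ a\in\partial^-\varphi(s),\ b\in\partial^-\varphi(t)). \tag{7}$$

We first pass from $X$ to its lines, by the usual penalization of fuzzy calculus. The same penalty coefficient has to be used at both points.

**Lemma 4.1** *If $DD'\ge0$ for every pair, then $\varphi(t):=f(x_0+tv)$ satisfies (7) for all $x_0\in X$ and $v\ne0$.*

Proof. Take $j\in X^*$ with $\langle j,v\rangle=1$, and set

$$\tau(z):=\langle j,z-x_0\rangle,\qquad N(z):=\|z-x_0-\tau(z)v\|.$$

Since $N$ is a translated seminorm, each of its Fenchel subgradients $n^*$ satisfies

$$|\langle n^*,z'-z\rangle|\le N(z)+N(z')\qquad(z,z'\in X). \tag{8}$$

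Let $s,t,a,b$ be as in (7), let $\eta>0$ and $x:=x_0+sv$. Choose a closed ball $U$ centered at $x$ on which $f$ is bounded below, and so small that

$$\varphi(p)\ge\varphi(s)+a(p-s)-\eta|p-s|\qquad(p\in\overline{\tau(U)}). \tag{9}$$

Put $g_k:=-a(\tau-s)+2\eta|\tau-s|+kN$. Ekeland's principle [6] gives $z_k\in U$ which minimizes $f+g_k+k^{-1}\|\cdot-z_k\|$ on $U$ and satisfies $(f+g_k)(z_k)\le f(x)$. In particular $kN(z_k)$ is bounded.

Along any subsequence for which $\tau(z_k)$ has a limit $p$, we have $z_k\to x_0+pv$. Lower semicontinuity gives

$$\varphi(p)-a(p-s)+2\eta|p-s|+\limsup kN(z_k)\le\varphi(s).$$

By (9), $p=s$ and the upper limit is zero. Hence $z_k\to x$, $kN(z_k)\to0$ and $f(z_k)\to f(x)$.

For large $k$ the point $z_k$ is interior to $U$. Condition (A3) with $\varepsilon=k^{-2}$ yields $x_k\to x$ with $f(x_k)\to f(x)$ and $kN(x_k)\to0$, and a subgradient

$$x_k^*=(a+\theta_k)j-kn_k^*+e_k^*\in\partial f(x_k).$$

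Here $|\theta_k|\le2\eta$, $n_k^*$ is a subgradient of $N$, and $\|e_k^*\|\le2/k$. Construct $(y_k,y_k^*)$ in the same way from $(t,b)$. By (8),

$$\langle x_k^*,y_k-x_k\rangle=(a+\theta_k)(t-s)+o(1),$$

and similarly for $y_k^*$. So the quotient in (7) lies in $[\min(a,b)-2\eta,\max(a,b)+2\eta]$. Let $\eta\to0$. $\square$

The next proof uses the mean value theorem in the following form ([11], [14, Theorem 3.4]). If $\psi$ is l.s.c. on $\mathbb R$ and finite at $s<t$, there are points $c_n$ converging to a point of $[s,t[$, and $a_n\in\partial^-\psi(c_n)$, with $\liminf a_n(t-s)\ge\psi(t)-\psi(s)$.

**Lemma 4.2** *A l.s.c. function $\varphi:\mathbb R\to\mathbb R\cup\{\infty\}$ with convex domain which satisfies (7) is either convex, or real-valued and concave.*

Proof. Assume the contrary. Condition (7) is preserved by the reflection $t\mapsto-t$ and by subtraction of affine functions. We claim that these operations lead to a function $\psi$ and points $t_1<t_2<t_3<t_4$ with

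$$\psi(t_1)<0<\psi(t_2),\qquad\psi(t_3)<0<\psi(t_4)\le\infty .$$

If $\varphi$ takes the value $\infty$, use three points of the domain which violate convexity and one point outside the domain.

If $\varphi$ is real-valued, interpolate it piecewise affinely on a finite set on which it is neither convex nor concave. The interpolant has two consecutive corners $t_2<t_3$ of opposite kinds. After a reflection, the concave one is $t_2$. Let $t_1<t_2$ and $t_4>t_3$ be the adjacent nodes. Subtract the chord over $[t_2,t_3]$, with its slope slightly increased about the midpoint. This proves the claim. Note that $\psi$ is finite on $[t_1,t_3]$.

The minimum of $\psi$ on $[t_2,t_4]$ is negative and is attained at an interior point $c$, where $0\in\partial^-\psi(c)$. By (7), all subgradients at points $s<c$ with $\psi(s)>0$ are negative. Let $s_0$ be the largest $s\in[t_1,t_2]$ with $\psi(s)\le0$. All subgradients on $]s_0,t_2]$ are negative, so the mean value theorem gives

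$$\psi\ge\gamma:=\psi(t_2)>0\quad\text{on }]s_0,t_2].$$

For large $k$ it also gives $s_k'\in\,]s_0,s_0+1/k[$ at which $\psi$ has a subgradient $b_k$, necessarily negative.

Let $s_k$ minimize $\psi(s)+k^2(s-s_0)^2$ on $[s_0-1,t_2]$. The minimum is at most $\psi(s_0)\le0$, so $\psi(s_k)\le0$ and $s_k\le s_0$. Moreover $s_k\to s_0$, and then $k(s_0-s_k)\to0$ by lower semicontinuity. For large $k$, the number $a_k:=2k^2(s_0-s_k)=o(k)$ belongs to $\partial^-\psi(s_k)$, while

$$\frac{\psi(s_k')-\psi(s_k)}{s_k'-s_k}\ge\frac{\gamma k}{2}>\max(a_k,b_k).$$

This contradicts (7). $\square$

**Theorem 4.3** *Let $X$ be a Banach space, let $\partial$ satisfy (A1)–(A3), and let $f$ be proper and l.s.c. with convex domain. Then $DD'\ge0$ for every pair if and only if $f\in\mathcal Q(X)$.*

Proof. The "only if" part follows from Lemmas 4.1, 4.2 and Proposition 3.4. Conversely, if $f$ is convex, then $D,D'\ge0$. In the other two cases, let $x^*\in\partial f(x)$ and let $v$ be parallel to $\operatorname{dom}f$.

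If $f$ is concave, the quotient in (2) is at most $f(u)-f(u-v)$. As $f$ is l.s.c. at $x-v$, we get $\langle x^*,v\rangle\le f(x)-f(x-v)$. Taking $v=x-y$ gives $D\le0$, and likewise $D'\le0$.

If $f$ is quadratic, with quadratic part $Q$, the quotient in (2) equals $f(u)-f(u-v)+(1+t)Q(v)$. Hence

$$\langle x^*,v\rangle\le f(x)-f(x-v)+Q(v)=\frac{d}{dt}f(x+tv)\Big|_{t=0}.$$

Replacing $v$ by $-v$ gives equality. Thus $D=D'=Q(y-x)$. $\square$

**Example.** The convexity of the domain cannot be omitted. On a Hilbert space, let $f(x)=-\sqrt{\|x\|^2-1}$ for $\|x\|\ge1$ and $f(x)=\infty$ otherwise. By (2) with $v=x$, there are no subgradients on the unit sphere. For every pair one computes

$$|f(x)|\,D=\langle x,y\rangle-1-f(x)f(y)=|f(y)|\,D',$$

so that $DD'\ge0$. We do not classify the functions with nonconvex domain.

## 5 Linear perturbations and the geometry of the norm

A norm is *weakly midpoint locally uniformly rotund* if $\limsup\|v\pm u_n\|\le\|v\|$, for both signs, implies $u_n\to0$ weakly. Locally uniformly rotund norms have this property. So does a strictly convex norm on a reflexive space, since any weak cluster point $u$ of $(u_n)$ satisfies $\|v\pm u\|\le\|v\|$.

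**Theorem 5.1** *Let $X$ be a Banach space and let $\partial$ satisfy (A1)–(A3).*

*(a) If $f\in\mathcal Q(X)$, then $\kappa(f)=1$, that is, $\chi_{f-\ell}(r)\le r$ for all $\ell\in X^*$ and $r>0$.*

*(b) If the norm is weakly midpoint locally uniformly rotund, every proper l.s.c. function $f$ with convex domain and $\kappa(f)=1$ belongs to $\mathcal Q(X)$.*

*(c) If the norm is not strictly convex, the conclusion of (b) is false.*

*In particular, for reflexive $X$ the conclusion of (b) holds if and only if the norm is strictly convex.*

Proof. Assertion (a) follows from Theorem 4.3, relation (4) and Proposition 2.2.

(b) Fix a pair and put $v:=y-x$. Proposition 2.2 gives points $z_n$ with $T_x(z_n)=T_y(z_n)$ and $\|x-z_n\|+\|z_n-y\|\to\|v\|$. We may assume $\|x-z_n\|\to\lambda\|v\|$ with $\lambda\in[0,1]$. For $u_n:=z_n-x-\lambda v$ we have

$$\|v+u_n\|\le\|z_n-x\|+(1-\lambda)\|v\|,\qquad\|v-u_n\|\le\|y-z_n\|+\lambda\|v\|.$$

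Both right sides tend to $\|v\|$. Hence $u_n\to0$ weakly, and $T_x=T_y$ at $x+\lambda v$. By (4), Theorem 4.3 applies.

(c) There are independent vectors $e_1,e_2$ with $\|\alpha e_1+\beta e_2\|=\alpha+\beta$ for $\alpha,\beta\ge0$. Set

$$f(ae_1+be_2):=F(a,b):=a^4-ab,$$

and $f:=\infty$ outside their span. The Hessian determinant of $F$ is $-1$ and its degree is four, so $f\notin\mathcal Q(X)$. By (2), every subgradient of $f$ extends the derivative of $F$.

Take a pair, with $y-x=\alpha e_1+\beta e_2$. Since $F$ is convex in $a$ and affine in $b$, we have $T_x\le f=T_y$ at $x+\alpha e_1$, and $T_y\le f=T_x$ at $x+\beta e_2$. Therefore

$$T_x=T_y\ \text{ at }\ z=x+\theta\alpha e_1+(1-\theta)\beta e_2\quad\text{for some }\theta\in[0,1]. \tag{10}$$

If $\alpha\beta>0$, then $\|x-z\|+\|z-y\|=\|x-y\|$. If $\alpha\beta\le0$, then $f$ is convex on the line through $x$ and $y$, and (4) applies. In both cases (5) holds with $K=1$. $\square$

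**Corollary 5.2** *Suppose the norm is weakly midpoint locally uniformly rotund. A proper l.s.c. function $f$ which is bounded below and has a convex domain is convex if and only if $\kappa(f)=1$.*

Proof. A concave or quadratic function which is bounded below on a line is convex on it. $\square$

**Example.** Without reflexivity, strict convexity does not suffice in (b). Give $C[0,1]$ the strictly convex norm $\|\cdot\|_\infty+\|\cdot\|_2$. Let $f(x):=F(a(x),b(x))$, where $F$ is as above and

$$a(x)=\tfrac12(x(0)+x(1)),\qquad b(x)=\tfrac12(x(0)-x(1)).$$

Again $f\notin\mathcal Q(X)$. For a pair, put $v:=y-x$, $\alpha:=a(v)$, $\beta:=b(v)$, so that $|\alpha|+|\beta|\le\|v\|_\infty$. With $\theta$ as in (10), $T_x=T_y$ at $x+u$ whenever

$$u(i)=w_i:=\theta\alpha+(-1)^i(1-\theta)\beta\qquad(i=0,1).$$

Choose $\lambda\in[0,1]$ with $\theta|\alpha|+(1-\theta)|\beta|=\lambda(|\alpha|+|\beta|)$. Then $|w_i|\le\lambda\|v\|_\infty$ and $|v(i)-w_i|\le(1-\lambda)\|v\|_\infty$. For $n\ge2$ set

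$$u_n(t):=\lambda v(t)+\sum_{i=0,1}(1-n|t-i|)_+\,(w_i-\lambda v(t)).$$

Then $u_n(i)=w_i$, $\|u_n\|_\infty\le\lambda\|v\|_\infty$, $\|v-u_n\|_\infty\le(1-\lambda)\|v\|_\infty+o(1)$, and $u_n\to\lambda v$ in $L^2$. So (5) holds with $K=1$.

## 6 A quantitative estimate

In this section $X$ is a Hilbert space, $f$ is of class $C^1$ and $\partial f=\{\nabla f\}$. We compare

$$\sigma(f):=\sqrt{\kappa(f)^2-1}\qquad\text{and}\qquad Z(f):=\sup_{x\in X,\ h\ne0}\frac{\|\nabla f(x+h)+\nabla f(x-h)-2\nabla f(x)\|}{\|h\|}.$$

The second quantity is the Zygmund seminorm of $\nabla f$. It vanishes exactly when $f$ is quadratic. The two are linked through

$$E_f(x,y):=D-D'=2(f(y)-f(x))-\langle\nabla f(x)+\nabla f(y),y-x\rangle ,$$

which is linear in $f$, vanishes for quadratic $f$, and satisfies

$$-4DD'=E_f(x,y)^2-\langle\nabla f(y)-\nabla f(x),y-x\rangle^2. \tag{11}$$

**Lemma 6.1** *One has $|E_f(x,y)|\le Z(f)\|x-y\|^2$.*

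Proof. Let $\rho$ be the derivative of $t\mapsto f(x+t(y-x))$ minus its affine interpolant at $0$ and $1$. Then $E_f(x,y)=2\int_0^1\rho$. Let $|\rho|$ attain its maximum $M$ on $[0,1]$ at $t$, and put $s:=\min(t,1-t)$. One of the values $\rho(t\pm s)$ is zero, so $2M\le M+sZ(f)\|x-y\|^2$. As $s\le1/2$, the result follows. $\square$

For $\Lambda\ge1$, let $\mathcal B_\Lambda$ be the class of $C^1$ functions, on arbitrary Hilbert spaces, such that

$$\Lambda^{-1}\|x-y\|\le\|\nabla f(x)-\nabla f(y)\|\le\Lambda\|x-y\|\qquad\text{for all }x,y.$$

By (6), such a function satisfies

$$-4DD'\le\Lambda^2\sigma(f)^2\|x-y\|^4. \tag{12}$$

The *rescaling* of $f$ at $(x,R)$, for $R>0$, is

$$z\mapsto R^{-2}\big(f(x+Rz)-f(x)-R\langle\nabla f(x),z\rangle\big).$$

It vanishes at $0$ together with its gradient. Rescaling preserves $\mathcal B_\Lambda$, $\sigma$ and $Z$.

We shall use the following *limit procedure* twice. Let $f_k\in\mathcal B_\Lambda$ be rescaled functions with $\sigma(f_k)\to0$, and let $g_k$ be the restriction of $f_k$ to a linear subspace of dimension at most four. Along a subsequence, these subspaces can be identified isometrically with one $\mathbb R^n$. By Ascoli's theorem, a further subsequence converges in $C^1_{\rm loc}$ to a function $g$ with $g(0)=0$ and $\nabla g(0)=0$. Restriction does not change $D$ and $D'$, so (12) gives $DD'\ge0$ for $g$. By Theorem 4.3, $g$ is convex, concave or a quadratic form.

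**Lemma 6.2** *There is $c_0=c_0(\Lambda)>0$ with the following property. If $f\in\mathcal B_\Lambda$ is not convex and $\sigma(f)\le c_0$, then for all $x\in X$ and $R>0$*

$$m_f(x,R):=\inf_{\|z\|=1}R^{-1}\langle\nabla f(x+Rz)-\nabla f(x),z\rangle<-c_0 .$$

Proof. We first find $c_0$ such that $\sigma(f)\le c_0$ implies $|m_f|>c_0$ everywhere. If there is none, rescaling gives $f_k\in\mathcal B_\Lambda$ with $\sigma(f_k)\to0$ and $m_{f_k}(0,1)\to0$. Choose unit vectors $z_k$ with $\langle\nabla f_k(z_k),z_k\rangle\to0$. Apply the limit procedure on the span of $z_k$ and $\nabla f_k(z_k)$.

The limit $g$ satisfies $\langle\nabla g(z),z\rangle\ge0$ on the unit sphere, with equality at a point $\bar z$ where $\|\nabla g(\bar z)\|\ge\Lambda^{-1}$. If $g$ is a quadratic form, it is thus nonnegative. So in all cases $g$ is convex or concave, with a global extremum at $0$. The derivative of $t\mapsto g(t\bar z)$ vanishes at $0$ and $1$, so this function is constant on $[0,1]$. Then $\bar z$ is also a global extremum, and $\nabla g(\bar z)=0$, a contradiction.

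Since $\nabla f$ is Lipschitzian, $m_f$ is continuous on the connected set $X\times\,]0,\infty[$. It therefore has constant sign when $\sigma(f)\le c_0$. If it were positive, $\nabla f$ would be monotone and $f$ would be convex. $\square$

The lower bound in the next theorem is proved by blow-up, in the manner of Simon's proof of the Schauder estimates [16].

**Theorem 6.3** *For each $\Lambda\ge1$ there is $c(\Lambda)>0$, independent of the Hilbert space, such that every $f\in\mathcal B_\Lambda$ which is neither convex nor concave satisfies*

$$c(\Lambda)\,Z(f)\le\sqrt{\kappa(f)^2-1}\le\Lambda\,Z(f).$$

Proof. The upper bound follows from (6), (11) and Lemma 6.1.

Suppose the lower bound fails. There are $f_k\in\mathcal B_\Lambda$, neither convex nor concave, such that $\sigma_k:=\sigma(f_k)$ and $Z_k:=Z(f_k)$ satisfy $k\sigma_k<Z_k\le2\Lambda$. After rescaling, there are unit vectors $h_k$ such that

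$$p_k:=\nabla f_k(h_k)+\nabla f_k(-h_k)\quad\text{satisfies}\quad\|p_k\|\ge Z_k/2 .$$

For large $k$, Lemma 6.2 applied to $f_k$ and $-f_k$ gives unit vectors $z_k^\pm$ with $\pm\langle\nabla f_k(z_k^\pm),z_k^\pm\rangle\ge c_0$. Apply the limit procedure on the span of $h_k,p_k,z_k^+,z_k^-$. The limit of the restrictions $g_k$ is neither convex nor concave, so it is an indefinite quadratic form $Q$ on $\mathbb R^n$.

*Step 1: a second limit.* Let $q_k$ be a quadratic function, vanishing at $0$, which minimizes $\sup_{B(0,1)}\|\nabla g_k-\nabla q\|$ over quadratic $q$. Let $N_k$ be the minimum, and put

$$\varepsilon_k:=\max(Z_k,N_k),\qquad w_k:=(g_k-q_k)/\varepsilon_k .$$

Then $\sigma_k/\varepsilon_k\to0$, $Z(w_k)\le1$, and $G:=\nabla w_k$ has norm at most $1$ on $B(0,1)$. From $\|G(2x)\|\le2\|G(x)\|+1+\|x\|$ we get by induction

$$\|G\|\le(j+1)2^j\quad\text{on }B(0,2^j).$$

Iterating $\|G(x+h)-G(x)\|\le\frac12\|G(x+2h)-G(x)\|+\frac12\|h\|$ gives

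$$\|G(x+h)-G(x)\|\le2^{-i}\big(\|G(x+2^ih)-G(x)\|+i/2\big)\qquad(\|h\|\le2^{-i}).$$

So the gradients $\nabla w_k$ are locally bounded and equicontinuous. A subsequence of $(w_k)$ converges in $C^1_{\rm loc}$ to a function $w$ with

$$w(x)=O(\|x\|^2\log\|x\|)\quad\text{as }\|x\|\to\infty. \tag{13}$$

The function $w$ is not quadratic. Indeed, if $\varepsilon_k=Z_k$ infinitely often, then $\|\nabla w(h)+\nabla w(-h)-2\nabla w(0)\|\ge1/2$ for some unit vector $h$. Otherwise $\sup_{B(0,1)}\|\nabla w-\nabla q\|\ge1$ for every quadratic $q$.

*Step 2: isotropic directions.* Let $x\in\mathbb R^n$, and let $v$ satisfy

$$Q(v)=0,\qquad\nabla Q(v)\ne0. \tag{14}$$

The continuous functions $u\mapsto\langle\nabla g_k(x+u)-\nabla g_k(x),u\rangle$ converge to $2Q$, which takes both signs in every ball around $v$. So they have zeros $v_k\to v$. By (11) and (12),

$$|E_{w_k}(x,x+v_k)|=\varepsilon_k^{-1}|E_{g_k}(x,x+v_k)|\le\Lambda\,\frac{\sigma_k}{\varepsilon_k}\|v_k\|^2\to0 .$$

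Hence $E_w(x,x+v)=0$. This holds for every $x$ and every nonzero multiple of $v$. Thus $\varphi(t):=w(x+tv)$ satisfies

$$2(\varphi(t)-\varphi(s))=(\varphi'(s)+\varphi'(t))(t-s)\qquad\text{for all }s,t.$$

For $r<s<t$, add the identities for $(r,s)$ and $(s,t)$ and subtract the one for $(r,t)$. The result is $(t-r)\varphi'(s)=(t-s)\varphi'(r)+(s-r)\varphi'(t)$. So $\varphi'$ is affine, and $w$ is quadratic on every line of direction $v$.

*Step 3: conclusion.* The vectors satisfying (14) span $\mathbb R^n$. To see this, choose a basis in which $Q=\sum\mu_ix_i^2$, with $\mu_1=1$, $\mu_2=-1$ and $\mu_i\in\{1,-1,0\}$. Take $e_1\pm e_2$ and, for $i>2$, the vector $e_i+e_2$, $e_i+e_1$ or $e_i+e_1+e_2$ according as $\mu_i$ is $1$, $-1$ or $0$.

In a basis of such vectors, $w$ has degree at most two in each variable, so it is a polynomial. By (13) its total degree is at most two. This contradicts Step 1. $\square$

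For instance, let $Q\in\mathcal B_\Lambda$ be an indefinite quadratic form and let $g$ be a nonquadratic function with Lipschitzian gradient. Then $\kappa(Q+\varepsilon g)-1$ is of exact order $\varepsilon^2$ as $\varepsilon\to0$. In particular, the constant $1$ in Theorem 5.1(b) cannot be replaced by any larger one, even in the Euclidean plane.

We prove no such estimate outside the classes $\mathcal B_\Lambda$. The last example shows that there, functions with $\kappa$ close to $1$ may even lack the almost everywhere second derivatives enjoyed by all real-valued members of $\mathcal Q(\mathbb R^2)$.

**Example.** Let $g(a):=\sum_{k\ge1}4^{-k}\sin(2^ka)$ and $f(a,b):=ab+\varepsilon g(a)$, with $\varepsilon>0$. The derivative $g'$ is nowhere differentiable, by Hardy's theorem [8], so $\nabla f$ is nowhere differentiable. The second difference with step $h$ of the $k$-th term of $g'$ is at most $\min(2^kh^2,2^{2-k})$ in absolute value, whence $Z(g)\le10$.

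If $y-x=(\alpha,\beta)$, Lemma 6.1 applied to $g$ gives $|E_f(x,y)|\le10\varepsilon\alpha^2$. Both $\|x-y\|$ and $\|\nabla f(x)-\nabla f(y)\|$ are at least $|\alpha|$. By (6) and (11), $\kappa(f)^2\le1+100\varepsilon^2$.
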